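\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbf{E}}
\newcommand{\ft}{\tilde f}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{A Square-Integrability Threshold for Unconditional Multiple Consensus in Flocks of Arbitrary Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Agents that average their velocities reach multiple consensus if every velocity has a limit. We study this property in finite, countable and continuum populations of self-confident agents with bounded initial data. No symmetry, balance or connectivity is assumed. Interaction rates are bounded by $\kappa(i,j)f(\text{distance})$, where each row of $\kappa$ has $L^p$ norm at most one with respect to the population measure, $f$ is non-increasing and integrable, and $rf(r)$ is eventually non-increasing. For $p>2$, every velocity is shown to converge, with an error at time $t$ of order at most $(\log t)^{-(1-2/p)}+\int_{\sqrt t}^\infty f$, uniformly in the population and the dimension. The exponent $1-2/p$ is optimal. For $p=2$, suitably switched links of finite range prevent convergence in a countable population. The results apply to the kinetic Cucker-Smale model with short-range non-reciprocal interactions, and to finite range models whose rates are divided by a power $\theta<1/2$ of the local density.
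\end{abstract}

\section{Introduction}

In a flocking model, each agent moves with its current velocity and replaces that velocity by an average of those it perceives. If the agents are the points of a probability space $(S,\mu)$, the dynamics read
\begin{equation}
\begin{aligned}
X_i(t+h)&=X_i(t)+hV_i(t),\\
V_i(t+h)&=V_i(t)+h\int_S w_t(i,j)\big(V_j(t)-V_i(t)\big)\,\mu(dj),
\end{aligned}
\label{model}
\end{equation}
where $w_t(i,j)\ge0$ is the rate, per unit mass, at which $i$ listens to $j$. For $s$ agents of equal mass, the second line is a linear consensus algorithm with off-diagonal coefficients $a_{ij}=hw_t(i,j)/s$. The Cucker-Smale (C-S) model \cite{CS} has this form. The model of Vicsek et al.\ \cite{Vicsek} and its linearization, the JLM model \cite{JLM}, are close relatives.

For finite populations, reciprocity of the interactions yields convergence without any connectivity assumption. Bolouki and Malham\'e \cite{BM} showed that self-confident, type-symmetric chains are class-ergodic, and deduced unconditional multiple consensus in the JLM, Krause and C-S models. Related results are found in \cite{HT,TN,PFT}. The paper \cite{BM} closes by asking about convergence rates, random networks and large populations. The last of these changes the problem. Hendrickx and Olshevsky \cite{HO} proved that, in a continuum of agents, even symmetric averaging may leave a positive fraction of the states without a limit.

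For flocks, much depends on the range of the interactions. If all pairs interact through a non-integrable kernel, the velocities reach a common value, in the kinetic limit as well \cite{CS,HL,CFRT}. For short-range kernels, the limiting clusters of the finite C-S model on the line are known explicitly \cite{HKPZ}. Single consensus has also been obtained under assumptions on connectivity, density or initial data, for symmetric \cite{MPT} and directed \cite{Cotil,CCP} interactions. The work closest to ours is that of Chazelle \cite{Chazelle}, who bounded the convergence time of a finite range model with hysteresis. His bounds grow with the number of birds, and he names the need for an undirected network as the one serious limitation of his method.

We ask when the velocities converge if neither reciprocity nor finiteness is available. The answer depends on how much attention an agent may pay to a small part of the population, which we measure by the $L^p(\mu)$ norm of $w_t(i,\cdot)$. Consider self-confident agents with bounded initial data and a finite interaction range. A uniform bound on this norm forces all velocities to converge if and only if $p>2$. The worst-case error at time $t$, over all populations, is then of order exactly $(\log t)^{-(1-2/p)}$. The threshold cannot be seen in a fixed finite population, where all these norms are equivalent. The convergence theorem also covers the short-range kernels of Definition \ref{short}, and it holds for each realization of a random network that obeys the bounds.

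Several ingredients of the proof have antecedents. Chazelle \cite{Chazelle} showed, in his setting, that birds eventually fly almost radially, by tracing velocities backward in time. Our one-sided velocity bound imitates Oleinik's estimate for the Burgers equation, and our choice of scales is a stopping argument of Calder\'on-Zygmund type.

Section II fixes the terminology. Section III contains the theorems and their proofs, and Section IV applies them to specific models. Section V lists what remains open.

\subsection{Notations}
\begin{itemize}
\item The step is $h\in(0,1]$. Unless continuous time is specified, times belong to $\{0,h,2h,\ldots\}$, and so do the indices of sums over time.
\item Positions and velocities lie in $\mathbf R^d$, with Euclidean norm $\|\cdot\|$. Initial data and rates are measurable.
\item $r_+=\max(r,0)$, and $|q|$ is the total mass of a measure $q$.
\item A \emph{kernel} is a non-increasing function $f:[0,\infty)\to[0,\infty)$. Its tail is $F(r)=\int_r^\infty f$.
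\end{itemize}

\section{Notions and Terminology}

\subsection{Flocks and Multiple Consensus}

Constants $M>0$ and $\delta\in(0,1)$ are fixed throughout.

\begin{definition}
Let $f$ be a kernel and $1\le p\le\infty$. A solution of Eq.\ (\ref{model}) is an \emph{$(f,p)$-flock} if $\|X_i(0)\|,\|V_i(0)\|\le M$ for all $i$, and there are measurable $\kappa_t\ge0$ such that, for all $t,i,j$,
\begin{gather}
w_t(i,j)\le\kappa_t(i,j)\,f(\|X_i(t)-X_j(t)\|),\qquad \|\kappa_t(i,\cdot)\|_{L^p(\mu)}\le1,\label{dom}\\
h\int_S w_t(i,j)\,\mu(dj)\le1-\delta .\label{self}
\end{gather}
\end{definition}

Eq.\ (\ref{self}) is the \emph{self-confidence} property. Eq.\ (\ref{dom}) implies that an agent listens to a group of mass $m$ at a total rate of at most $f(0)m^{1-1/p}$. Thus $p=\infty$ is the usual mean-field scaling, while $p=1$ allows normalized weights. Within these bounds, the rates may depend on time, labels and states in any way. Since each update is an average, $\|V_i(t)\|\le M$ at all times.

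\begin{definition}
\emph{Unconditional multiple consensus} holds for $(f,p)$ if, in every $(f,p)$-flock on every population, $V_i^\infty=\lim_{t\to\infty}V_i(t)$ exists for every agent $i$.
\end{definition}

This is a property of the velocities, and not class-ergodicity of the transition chain in the sense of \cite{BM}. If all agents start in the same state, the distances place no restriction on the chain.

\subsection{Short-Range Kernels}

\begin{definition}\label{short}
A kernel $f$ is \emph{short-range} if it is integrable and $rf(r)$ is non-increasing for large $r$.
\end{definition}

Kernels of bounded support are short-range. So are the C-S kernels $K(\sigma^2+r^2)^{-\alpha/2}$ with $\alpha>1$.

\subsection{Projections}

Given a unit vector, let $x_i$ and $v_i$ be the components of $X_i$ and $V_i$ along it. These scalars satisfy Eq.\ (\ref{model}) with the same rates. They also satisfy Eq.\ (\ref{dom}), because projection does not increase distances. We call $(x,v)$ a \emph{projection} of the flock.

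\section{Main Theorems}

We first prove convergence for $p>2$. We then show that neither the threshold nor the exponent can be improved.

\subsection{Convergence Results}

\begin{theorem}\label{main}
Let $f$ be short-range and $2<p\le\infty$. Then unconditional multiple consensus holds for $(f,p)$, and every $(f,p)$-flock satisfies
\begin{equation}
\sup_{i\in S}\|V_i(t)-V_i^\infty\|\le C\,\omega(t),\qquad \omega(t)=(\log t)^{-(1-2/p)}+F(\sqrt t),
\label{rate}
\end{equation}
for all $t\ge2$. The constant $C$ depends only on $f$, $p$, $\delta$ and $M$.
\end{theorem}

The proof places a moving front ahead of a given agent and bounds all velocities behind it. Higher velocities can reach the front only if enough mass gathers ahead of it. When that happens, the front accelerates and leaves this mass behind for good. Since the total mass is one, the total acceleration is small.

We use the following quantities:
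\begin{gather*}
\ft(r)=f\big((r-2M)_+\big),\qquad I=\int_0^\infty\ft,\qquad A=25+16000\,\frac{f(0)+I}{\delta},\\
g(t)=\sup_{r\ge t^{3/4}}r\ft(r),\qquad
\pi(y)=\begin{cases}y^{1-p},&p<\infty,\\0,&p=\infty.\end{cases}
\end{gather*}
For $y\ge1$, Eq.\ (\ref{dom}) gives
\begin{equation}
\int\kappa_t(i,j)\,\mu(dj)\le1,\qquad \int(\kappa_t(i,j)-y)_+\,\mu(dj)\le\pi(y).
\label{split}
\end{equation}

The first lemma deals with the part of $\kappa$ below a level $y$. Fix a time $t\ge2$, a number $y\ge1$, a measurable set $H\subset S$, and bounded measurable real functions $j\mapsto z_j(\tau)$ for $t\le\tau<2t$. Call a measure $q$ on $\{j\in H:z_j(\tau)>z\}$ \emph{admissible at $(z,\tau)$} if $|q|\le1-\delta$ and
\[
q(dj)\le h\,\kappa'(j)\,\ft\big(t(z_j(\tau)-z)\big)\,\mu(dj)
\]
for some $\kappa'$ with $0\le\kappa'\le y$ and $\int\kappa'\,d\mu\le1$. For a non-decreasing function $\Phi$ on a right half-line, set
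\begin{equation}
(\mathcal T_\tau\Phi)(z)=\sup_{q}\Big\{(1-|q|)\Phi(z)+\int\Phi(z_j(\tau))\,q(dj)\Big\},
\label{op}
\end{equation}
where $q$ ranges over the measures admissible at $(z,\tau)$. The operator $\mathcal T_\tau$ preserves order, and $\mathcal T_\tau\Phi\ge\Phi$. As a supremum of linear maps, it satisfies $\mathcal T_\tau\E\Phi\le\E\mathcal T_\tau\Phi$ for random $\Phi$.

If $z<z'$ and $q$ is admissible at $z$, its restriction to $\{z_j(\tau)>z'\}$ is admissible at $z'$. The corresponding values in Eq.\ (\ref{op}) differ by at least $(1-|q|)(\Phi(z')-\Phi(z))$. Hence
\begin{equation}
(\mathcal T_\tau\Phi)(z')-(\mathcal T_\tau\Phi)(z)\ge\delta\big(\Phi(z')-\Phi(z)\big).
\label{incr}
\end{equation}
In particular, $\mathcal T_\tau\Phi$ is non-decreasing.

\begin{lemma}\label{cuts}
Suppose that $\zeta_0\ge A(t^{-1/8}+g(t))$ and
\begin{equation}
\mu\{j\in H:z_j(\tau)\le r\}\le\frac{r\log t}{Ay}
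\label{sparse}
\end{equation}
for all $r\ge\zeta_0$ and $t\le\tau<2t$. On $[\zeta_0,\infty)$, let $\Phi_t(z)=z$ and $\Phi_{\tau+h}=\mathcal T_\tau\Phi_\tau$. Then $\Phi_\tau(\zeta_0)\le\frac54\zeta_0$ for $t\le\tau\le2t$.
\end{lemma}

\begin{IEEEproof}
Define the exposure of a point $z\ge\zeta_0$ by
\[
e(z,\tau)=y\int_{\{j\in H:\,z_j(\tau)>z\}}\ft\big(t(z_j(\tau)-z)\big)\,\mu(dj),\qquad
E(z,\tau)=h\sum_{t\le\tau'<\tau}e(z,\tau').
\]
Every admissible $q$ has $|q|\le he(z,\tau)$.

We first show that most points have small exposure. Let $r\ge\zeta_0$, and integrate $t\ft(t(z_j-z))$ over those $z\in[\zeta_0,r]$ with $z<z_j$. The result is at most $I$ for every $j$. It is at most $rt\ft(2^{n-1}rt)$ if $2^nr<z_j\le2^{n+1}r$ with $n\ge1$. By Eq.\ (\ref{sparse}) and the inequality $u\ft(u)\le2\int_{u/2}^u\ft$,
\[
t\int_{\zeta_0}^re(z,\tau)\,dz\le\frac{r\log t}{A}\Big(2I+4\sum_{n\ge1}2^{n-1}rt\,\ft(2^{n-1}rt)\Big)\le\frac{10Ir\log t}{A}.
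\]
The same bound therefore holds for $\int_{\zeta_0}^rE(z,2t)\,dz$. Call $z$ \emph{good} if $E(z,2t)\le(\delta/16)\log t$. By Markov's inequality, the points of $[\zeta_0,r]$ that are not good have Lebesgue measure at most $r/100$. Let $G(r)$ be $\zeta_0$ plus the measure of the good points in $[\zeta_0,r]$. Then $G$ is non-decreasing and $1$-Lipschitz, and $r\le\lambda G(r)$ with $\lambda=100/99$.

Put $\ell=t^{-1/4}$, $Q=t^{1/16}$ and $G_k=\zeta_0+2k\ell$. For each $k\ge1$, choose a good point $\zeta_k$ with $G_k-\ell<G(\zeta_k)<G_k$. These points increase to infinity. Let
\[
N_k(\tau)=Q\big(1-e^{-E(\zeta_k,\tau)/\delta}\big).
\]
Since $\zeta_k$ is good, $0\le N_k(\tau)\le Q-1$. We claim that
\begin{equation}
\Phi_\tau(\zeta_k)\le\lambda\Big(G_k+3\ell N_k(\tau)+g(t)\frac{\tau-t}{t}\Big)\qquad\text{for all }k\ge1.
\label{super}
\end{equation}

At $\tau=t$, this follows from $\zeta_k\le\lambda G_k$. Assume it at time $\tau$, and let $q$ be admissible at $(\zeta_k,\tau)$. Given $j$ with $z_j=z_j(\tau)>\zeta_k$, let $l>k$ be the first index with $z_j\le\zeta_l$. If $l=k+1$, then $G_l-G_k=2\ell$. Otherwise,
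\[
z_j-\zeta_k>G(\zeta_{l-1})-G(\zeta_k)>G_l-G_k-3\ell\ge\ell .
\]
In both cases,
\[
G_l+3\ell N_l(\tau)\le G_k+3\ell Q+(z_j-\zeta_k)\mathbf 1\{z_j-\zeta_k>\ell\}.
\]
The $q$-integral of the last term is at most $hg(t)/t$, because $\int\kappa'\,d\mu\le1$. Moreover, $|q|\le1-\delta$ implies $1-|q|\ge e^{-|q|/\delta}\ge e^{-he(\zeta_k,\tau)/\delta}$. Thus
\[
(1-|q|)N_k(\tau)+|q|Q=Q-(1-|q|)\big(Q-N_k(\tau)\big)\le N_k(\tau+h).
\]
Substituting these bounds and $\Phi_\tau(z_j)\le\Phi_\tau(\zeta_l)$ into Eq.\ (\ref{op}) gives Eq.\ (\ref{super}) at time $\tau+h$.

Finally,
\[
\Phi_\tau(\zeta_0)\le\Phi_\tau(\zeta_1)\le\lambda\big(\zeta_0+5t^{-3/16}+g(t)\big)\le\lambda(1+5/A)\zeta_0\le\tfrac54\zeta_0 .
\]
\end{IEEEproof}

The next lemma propagates a one-sided velocity bound from time $t$ to time $2t$. Consider a projection of an $(f,p)$-flock. Given $t\ge2$ and $a,c\in\mathbf R$, introduce the fan of lines
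\[
L_z(\tau)=a+c(\tau-t)+z(2\tau-t),\qquad t\le\tau\le2t .
\]
The line $L_z$ starts at $a+zt$ and has velocity $c+2z$. Define $z_i(\tau)$ by $x_i(\tau)=L_{z_i(\tau)}(\tau)$, and let $H=\{j:x_j(t)>a\}$.

\begin{lemma}\label{fan}
Let $y\ge1$ and $A(t^{-1/8}+g(t)+\pi(y))\le\eps\le1$. Suppose that
\begin{equation}
v_i(t)\le c+2(x_i(t)-a)_+/t\qquad\text{for all }i,
\label{ramp}
\end{equation}
and that Eq.\ (\ref{sparse}) holds for all $r\ge\eps$ and $t\le\tau<2t$. Then, for $t\le\tau\le2t$,
\begin{equation}
v_i(\tau)\le c+3\max(z_i(\tau),\eps)\quad\text{for all }i,\qquad z_i(\tau)\le\eps\quad\text{for }i\notin H.
\label{out}
\end{equation}
\end{lemma}

\begin{IEEEproof}
The part of $\kappa$ above $y$ will be dominated by random shifts of the fan. Let $J_\tau$, $t\le\tau<2t$, be independent random variables with values in $\{0,1/t,2/t,\ldots\}$ and
\[
\mathbf P(J_\tau\ge n/t)=h\pi(y)\ft(n-1)/\delta,\qquad n\ge1.
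\]
This defines a distribution, since $\pi(y)\le1/A$. Put $D(\tau)=\sum_{t\le\tau'<\tau}J_{\tau'}$. Then
\[
\E D(2t)\le\pi(y)(f(0)+I)/\delta\le\eps/5 .
\]
On $[\eps,\infty)$, define random non-decreasing functions by $\Psi_t(z)=z$ and $\Psi_{\tau+h}(z)=(\mathcal T_\tau\Psi_\tau)(z+J_\tau)$.

Fix $z\ge\eps$, a time $\tau_1\in[t,2t]$, and a realization of the shifts. For $\tau\le\tau_1$, the functions $\Psi_\tau(\cdot-D(\tau))$ on $[z+D(\tau_1),\infty)$ obey the recursion of Lemma \ref{cuts}, with coordinates $z_j(\tau)+D(\tau)$. These coordinates still satisfy Eq.\ (\ref{sparse}), because $D\ge0$. Hence $\Psi_{\tau_1}(z)\le\frac54(z+D(\tau_1))$, and
\begin{equation}
\E\Psi_{\tau_1}(z)\le\tfrac32z\qquad\text{for }z\ge\eps.
\label{mean}
\end{equation}

For $z\ge\eps$, set
\[
\Phi_\tau(z)=\max\Big\{z,\ \sup_{i:\,z_i(\tau)\le z}\frac{v_i(\tau)-c}{2}\Big\}.
\]
We show by induction that $\Phi_\tau\le\E\Psi_\tau$. At $\tau=t$, this is a consequence of Eq.\ (\ref{ramp}).

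Assume the inequality up to time $\tau$. Eq.\ (\ref{mean}) then gives the first part of Eq.\ (\ref{out}) up to time $\tau$. An agent outside $H$ starts at or behind $L_0$, and its velocity is at most $c+3\eps$ while it is at or behind $L_\eps$. Since $3\eps(\tau'-t)\le\eps(2\tau'-t)$ for $\tau'\le2t$, it does not pass $L_\eps$. So the second part of Eq.\ (\ref{out}) also holds up to time $\tau$.

Let $z\ge\eps$. If $c+2z\ge M$, then $\Phi_{\tau+h}(z)=z\le\E\Psi_{\tau+h}(z)$. Otherwise, consider an agent $i$ with $z_i(\tau+h)\le z$. Either $z_i(\tau)\le z$, or $L_z$ overtakes $i$ during this step, in which case $v_i(\tau)<c+2z$. In both cases,
\[
\frac{v_i(\tau)-c}{2}\le\Phi_\tau(z),\qquad x_i(\tau)-L_z(\tau)\le h\big(c+2z-v_i(\tau)\big)\le2M .
\]
Every $j$ with $z_j=z_j(\tau)>z$ lies in $H$ and satisfies $x_j(\tau)-x_i(\tau)\ge t(z_j-z)-2M$. Therefore the measure $q(dj)=hw_\tau(i,j)\mathbf 1\{z_j>z\}\mu(dj)$ has density at most $h\kappa_\tau(i,j)\ft(t(z_j-z))$, and Eq.\ (\ref{model}) yields
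\[
\frac{v_i(\tau+h)-c}{2}\le\Phi_\tau(z)+\int\big(\Phi_\tau(z_j)-\Phi_\tau(z)\big)\,q(dj).
\]

Split $q=q_1+q_2$ in proportion to $\min(\kappa_\tau,y)$ and $(\kappa_\tau-y)_+$. By Eqs.\ (\ref{self}) and (\ref{split}), $q_1$ is admissible at $(z,\tau)$, and for every $r>0$,
\[
q_2\{j:z_j-z\ge r\}\le h\pi(y)\ft(tr)\le\delta\,\mathbf P(J_\tau\ge r).
\]
As $\Phi_\tau$ is non-decreasing, this and Eq.\ (\ref{incr}) give
\[
\frac{v_i(\tau+h)-c}{2}\le(\mathcal T_\tau\Phi_\tau)(z)+\delta\,\E\big[\Phi_\tau(z+J_\tau)-\Phi_\tau(z)\big]\le\E(\mathcal T_\tau\Phi_\tau)(z+J_\tau).
\]
The last quantity is at least $z$, so it bounds $\Phi_{\tau+h}(z)$. We have $\mathcal T_\tau\Phi_\tau\le\mathcal T_\tau\E\Psi_\tau\le\E\mathcal T_\tau\Psi_\tau$, and $J_\tau$ is independent of $\Psi_\tau$. Hence $\Phi_{\tau+h}\le\E\Psi_{\tau+h}$. This completes the induction and proves Eq.\ (\ref{out}).
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{main}]
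Fix a projection, and call the times $2^nh$, $n\ge0$, \emph{dyadic}. For a constant $B$ and a large $T$, put
\[
\beta=B\omega(T),\qquad y(t)=\frac{\beta\log t}{A},\qquad b(t)=A\big(t^{-1/8}+g(t)+\pi(y(t))\big).
\]
With $y=y(t)$, the right side of Eq.\ (\ref{sparse}) equals $r/\beta$. Below, $C_1$ and the meaning of ``large'' depend only on $f,p,\delta,M$.

\emph{Step 1: choice of $B$.} If $B\ge2A$, then $y(t)\ge1$ for $t\ge T^{3/4}$. Consider sums over all dyadic $t\ge T^{3/4}$. First, $\sum t^{-1/8}\le C_1T^{-3/32}$. Second, since $f$ is short-range, $g(t)\le2t^{7/10}f(t^{7/10})$ for large $t$. Comparison with the integral of $f$ gives $\sum g(t)\le C_1F(\sqrt T)$. Third, if $2<p<\infty$,
\[
\sum\pi(y(t))\le C_1\beta^{1-p}(\log T)^{2-p}\le C_1B^{-p}\beta .
\]
This is where $p>2$ is needed for summability. For $p=\infty$, the third sum is zero. We can thus fix $B$ so that, for all large $T$,
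\begin{equation}
\sum_{t\ge T^{3/4},\ t\text{ dyadic}}b(t)\le\beta\le1.
\label{budget}
\end{equation}

\emph{Step 2: the motion is nearly radial.} Let $P(t)=\sup_i(v_i(t)-x_i(t)/t)$, so that $|P(t)|\le3M$ for $t\ge1$. Take a dyadic $t\ge T^{3/4}$, any $a\in\mathbf R$, and $c=a/t+P(t)$. Then Eq.\ (\ref{ramp}) holds. Eq.\ (\ref{sparse}) holds for $r\ge\beta$, because $\mu(S)=1$. So Lemma \ref{fan} applies with $\eps=\beta$.

Given an agent $i$, choose $a$ so that $x_i(2t)=L_0(2t)=2a+tP(t)$. Then
\[
v_i(2t)\le c+3\beta=\frac{x_i(2t)}{2t}+\frac{P(t)}2+3\beta .
\]
Hence $P(2t)\le P(t)/2+3\beta$. Let $t_0$ be the largest dyadic time not exceeding $T$. Iterating from the first dyadic time that is at least $T^{3/4}$, we get, for large $T$,
\begin{equation}
P(t_0)\le6\beta+12MT^{-1/4}\le7\beta .
\label{radial}
\end{equation}

\emph{Step 3: construction of the front.} Fix an agent $i$. Put $t_k=2^kt_0$, $a_0=x_i(t_0)$ and $c_0=a_0/t_0+7\beta$. By Eq.\ (\ref{radial}), Eq.\ (\ref{ramp}) holds for $(t_0,a_0,c_0)$.

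Suppose it holds for $(t_k,a_k,c_k)$. Use the fan with these parameters, write $H_k=\{j:x_j(t_k)>a_k\}$, and let
\[
m_k(r)=\mu\Big\{j\in H_k:\min_{t_k\le\tau\le2t_k}z_j(\tau)\le r\Big\}.
\]
This function is non-decreasing, right-continuous and at most one. So there is a largest $r_k\in[0,\beta]$ with $m_k(r_k)\ge r_k/\beta$, and $m_k(r)\le r/\beta$ for all $r\ge r_k$. Lemma \ref{fan} therefore applies with $\eps_k=\max(b(t_k),r_k)$, and
\begin{equation}
\eps_k\le b(t_k)+\beta m_k(\eps_k).
\label{charge}
\end{equation}
Define
\[
c_{k+1}=c_k+61\eps_k,\qquad a_{k+1}=a_k+c_{k+1}t_k .
\]
Write $\xi_j(\tau)=x_j(\tau)-L_0(\tau)=(2\tau-t_k)z_j(\tau)$. At time $t_{k+1}=2t_k$, Eq.\ (\ref{out}) reads
\[
v_j\le c_k+\max(\xi_j/t_k,\,3\eps_k)\le c_{k+1}+(x_j-a_{k+1})_+/t_k .
\]
This is Eq.\ (\ref{ramp}) for $(t_{k+1},a_{k+1},c_{k+1})$, so the construction continues for all $k$.

\emph{Step 4: no mass is counted twice.} By Eq.\ (\ref{out}), the quantity $\max(\xi_j,\eps_kt_k)$ grows by a factor of at most $1+3h/t_k$ per step on $[t_k,2t_k]$. If $z_j(\tau)\le\eps_k$ at some time in this interval, it follows that
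\[
\xi_j(2t_k)\le3e^3\eps_kt_k\le61\eps_kt_k ,
\]
so $j\notin H_{k+1}$. This applies to all agents outside $H_k$ and to all agents counted by $m_k(\eps_k)$. Hence $H_{k+1}\subset H_k$ and $m_k(\eps_k)\le\mu(H_k)-\mu(H_{k+1})$. Eqs.\ (\ref{budget}) and (\ref{charge}) now give $\sum_k\eps_k\le2\beta$.

Agent $i$ belongs to no $H_k$. By Eq.\ (\ref{out}), $v_i\le c_k+3\eps_k\le c_{k+1}$ on $[t_k,t_{k+1}]$. Thus $v_i(\tau)\le x_i(t_0)/t_0+129\beta$ for all $\tau\ge t_0$. As the projection and the agent were arbitrary,
\[
\sup_{i\in S}\ \sup_{\tau\ge T}\|V_i(\tau)-X_i(t_0)/t_0\|\le129B\,\omega(T).
\]
Since $\omega(T)\to0$, every velocity converges, and Eq.\ (\ref{rate}) holds for large times. For the remaining times, it follows from $\|V_i\|\le M$ after enlarging $C$.
\end{IEEEproof}

The constant does not depend on $h$, so the theorem passes to continuous time.

\begin{corollary}\label{cont}
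Let $f$ be short-range and $2<p\le\infty$. Let $(X,V)$ solve, in integral form,
\[
\dot X_i=V_i,\qquad \dot V_i=\int w_t(i,j)(V_j-V_i)\,\mu(dj),
\]
with initial data bounded by $M$ and $\sup_i\|V_i(t)\|$ locally bounded. Suppose that $w$ and $\kappa$ are nonnegative, measurable in $(t,i,j)$, and satisfy Eq.\ (\ref{dom}). Then every velocity converges, and Eq.\ (\ref{rate}) holds with $C$ depending only on $f,p,M$.
\end{corollary}

\begin{IEEEproof}
On a finite horizon, run Eq.\ (\ref{model}) from the same initial data, with $w$ and $\kappa$ averaged over each step. Set the rates to zero afterwards. Total rates are at most $f(0)$, so the local error is $O(h^2)$ and the global error is $O(h)$, uniformly in $i$. For small $h$, the scheme is then a flock with kernel $f((r-1)_+)$, exponent $p$ and $\delta=1/2$. Here Minkowski's inequality controls the averaged $\kappa$. The shift of the kernel changes $\omega(t)$ by $O(t^{-1/2})$, since $rf(r)$ is bounded. Theorem \ref{main} and the limit $h\to0$ give $\|V_i(t')-V_i(t)\|\le C\omega(t)$ for all $t'\ge t\ge2$.
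\end{IEEEproof}

\subsection{Non-Convergence and Optimality Results}

\begin{theorem}\label{sharp}
Let $f$ be a kernel with $f(R)>0$ for some $R>0$. Fix $h\in(0,1]$, and let $d=1$.
\begin{enumerate}
\item If $p\le2$, there is a countable $(f,p)$-flock in which the velocity of an agent of positive mass has no limit. Only agents within distance $R$ interact.
\item If $2<p\le\infty$, there is $c>0$ such that, for every large time $T$, some $(f,p)$-flock with $O(\log^2T)$ agents of equal mass has $\max_i|V_i(T)-V_i^\infty|\ge c(\log T)^{-(1-2/p)}$.
\item If $f$ is not integrable, convergence fails in some $(f,\infty)$-flock of three agents. If $f$ is integrable, there is $c>0$ such that, for every large time $T$, some such flock has $\max_i|V_i(T)-V_i^\infty|\ge cF(T)$.
\end{enumerate}
\end{theorem}

Eq.\ (\ref{rate}) is thus optimal up to a constant whenever $F(\sqrt t)=O(F(t)+(\log t)^{-(1-2/p)})$. This includes bounded support and all powers $\alpha>1$.

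The construction uses rings of agents that store a velocity for an exponentially long time while staying in place. For an integer $N\ge4$, define a $C^1$ function of period $4N$ by
\[
U(\xi)=1-\frac{\cosh\xi}{\cosh N}\quad(|\xi|\le N),\qquad U(\xi+2N)=-U(\xi).
\]

\begin{lemma}\label{ring}
Let $\gamma=3/\cosh N$, let $1/(h\eps)$ be a positive integer, and let $\bar t$ be a time. For $a\in\mathbf Z/4N\mathbf Z$, set
\[
W_a(t)=\eps e^{-\gamma\eps t}\,U\big(a+\eps(t-\bar t)\big),\qquad Y_a(t)=h\sum_{\tau<t}W_a(\tau).
\]
For all $a$ and $t$, there are $b\in\{a-1,a+1\}$ and $\rho\in[0,80\eps]$ such that
\[
W_a(t+h)=W_a(t)+h\rho\big(W_b(t)-W_a(t)\big).
\]
Moreover, $|Y_{a+1}(t)-Y_a(t)|\le2$ and $|Y_a(t)|\le4N$.
\end{lemma}

\begin{IEEEproof}
Put $\Delta=h\eps\le1$ and $\Lambda=1-|U|$. Then
\[
|U'(\xi)|=\Lambda(\xi)\tanh\big(\operatorname{dist}(\xi,2N\mathbf Z)\big),\qquad \gamma\le3\Lambda,
\]
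and $\log\Lambda$ is $1$-Lipschitz. Hence the increment $\iota=e^{-\gamma\Delta}U(\xi+\Delta)-U(\xi)$ satisfies $|\iota|\le4e\Delta\Lambda(\xi)\le11\Delta\Lambda(\xi)$. It suffices to find a difference $U(\xi\pm1)-U(\xi)$ that has the sign of $\iota$ and modulus at least $\Lambda(\xi)/7$. By antiperiodicity, we may assume $|\xi|\le N$.

Case I: $\iota\le0$. A unit step away from the origin lowers $U$ by at least $e^{-1}\Lambda(\xi)\int_0^1\tanh u\,du\ge\Lambda(\xi)/7$.

Case II: $\iota>0$. On $[-1,2]$ we have $U\ge1/2$, so $U'-\gamma U\le(\sinh1-3/2)/\cosh N<0$. Thus $|\xi|>1$. A unit step toward the origin raises $U$ by at least $(1-1/\cosh1)\Lambda(\xi)\ge\Lambda(\xi)/7$.

As $1/\Delta$ is an integer, the partial sums over $m$ of $\Delta[U(\xi+1+m\Delta)-U(\xi+m\Delta)]$ telescope and have modulus at most $2$. Sums of $\Delta U(\xi+m\Delta)$ over a full period vanish, so their partial sums have modulus at most $4N$. By Abel summation, the decreasing factor $e^{-\gamma\eps t}$ preserves both bounds.
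\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{sharp}]
For 1) and 2), the population consists of one \emph{traveller} and of rings indexed by consecutive integers $n\ge k$, where $k$ is large. Ring $n$ has $4n$ agents, each of mass $m_n$. Put $t_n=2^nh$.

For 1), it suffices to treat $p=2$, since $L^p(\mu)$ norms increase with $p$. We use all $n\ge k$ and $m_n=(n\log n)^{-2}$. Then $\sum_{n\ge k}4nm_n<1$, and the traveller receives the remaining mass. For 2), $k$ is the first index with $t_k\ge T$. We use $k\le n<2k$ and give all agents the same mass, which is of order $k^{-2}$.

Let $\eps_n$ be the largest number not exceeding $f(R)m_n^{1-1/p}/80$ for which $1/(h\eps_n)$ is an integer. In both cases, as $k\to\infty$ and uniformly in $n$,
\[
\eps_n\sim f(R)m_n^{1-1/p}/80,\qquad \eps_{n+1}/\eps_n\to1,\qquad n/t_n=o(\eps_n),\qquad t_n/\cosh n\to0 .
\]

Apply Lemma \ref{ring} with $N=n$, $\eps=\eps_n$ and $\bar t=t_n$. Until time $t_n$, agent $a$ of ring $n$ has velocity $c_n+\sigma_nW_a(t)$ and position $c_nt+\sigma_nY_a(t)$, where $c_n\in\mathbf R$ and $\sigma_n=\pm1$ are chosen below. From time $t_n$ on, the agents of this ring listen to nobody.

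The traveller, with position $x$ and velocity $v$, rests at the origin until time $t_k$. During $[t_n,t_{n+1})$, it listens to agent $0$ of ring $n$ at total rate $\eps_n$. We choose $c_n$ so that these two agents have the same position at time $t_n$. This is possible because $x(t_n)$ depends only on the earlier rings. With $u_n=x(t_n)/t_n$, we have $c_n=u_n+O(n/t_n)$. So from time $t_n$ on, agent $0$ of ring $n$ has the constant velocity
\[
\nu_n=u_n+\sigma_n\eps_n(1+o(1)).
\]

Suppose that $|v(t_n)-u_n|\le2\eps_n$, as is true for $n=k$. The difference $v-\nu_n$ starts with modulus at most $4\eps_n$ and is multiplied by $1-h\eps_n$ at each step. The two agents therefore stay within distance $4$, and
\begin{equation}
v(t_{n+1})=\nu_n+o(\eps_n),\qquad u_{n+1}=\frac{u_n+\nu_n}{2}+O(1/t_n)=u_n+\sigma_n\eps_n\big(\tfrac12+o(1)\big).
\label{relay}
\end{equation}
In particular, the assumed bound passes to $n+1$.

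For 1), $\sum\eps_n=\infty$. Choose $\sigma_n=1$ until $u_n>1$, then $\sigma_n=-1$ until $u_n<0$, and repeat. Since $v(t_n)-u_n\to0$, the traveller's velocity has no limit. For 2), choose every $\sigma_n=1$, and remove all links from time $t_{2k}$ on. Then $v(T)=0$, while Eq.\ (\ref{relay}) shows that the final velocity is of order $k\eps_k$. This is of order $k^{-(1-2/p)}$, and $k$ is of order $\log T$.

It remains to verify Definition 1. All agents start at the origin, with speeds at most $3$. Multiply all positions and velocities by $\min(R/4,M/3)$, keeping the rates. The initial data are then bounded by $M$, and interacting agents are within distance $R$. At each time, an agent listens to at most one other agent, of some mass $m_n$, at a total rate $\rho\le80\eps_n$. So $w=\rho/m_n$ on this link, and $\kappa=w/f(R)$ has $L^p$ norm $\rho\,m_n^{1/p-1}/f(R)\le1$. Eq.\ (\ref{self}) holds for large $k$.

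For 3), let three agents of mass $1/3$ start at the origin. Two keep the velocities $\pm\min(M,1/2)$, and the third starts at rest. All distances at time $t$ are at most $t$. Hence the third agent may listen to either of the others at total rate $\min(f(t)/3,1-\delta)$. If $f$ is not integrable, these rates have an infinite sum, and the third agent can approach the two velocities alternately forever. If $f$ is integrable, let it listen to one of them from time $T$ on. For large $T$, its velocity then changes by at least $\min(M,1/2)(1-e^{-F(T)/3})$.
\end{IEEEproof}

Theorems \ref{main} and \ref{sharp} combine into a necessary and sufficient condition.

\begin{corollary}
Let $f$ be a kernel that is positive near the origin, with $rf(r)$ monotone for large $r$. Unconditional multiple consensus holds for $(f,p)$ if and only if $p>2$ and $f$ is integrable.
\end{corollary}

\begin{remark}
At $p=1$, even the subsymmetry condition of \cite{BM} does not restore convergence. The following example is a relative of the circulating construction in \cite{HO}. Let $S=\mathbf R/2\pi\mathbf Z$ with uniform measure, $h=1$, $X_a(0)=0$ and $V_a(0)=e^{\mathrm ia}\in\mathbf C$. At time $n$, agent $a$ spreads weight $1/4$ uniformly over $(a,a+\frac1{n+1})$ and weight $1/8$ over $(a-\frac1{n+1},a)$. Thus $w_n(a,b)\le2w_n(b,a)$. By rotation invariance, $V_a(n)=Z_ne^{\mathrm ia}$, where $0<|Z_n|\le1$ and
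\[
Z_{n+1}/Z_n=1+\frac{\mathrm i}{16(n+1)}+O(n^{-2}).
\]
Since $X_a(n)=e^{\mathrm ia}\sum_{m<n}Z_m$, interacting agents are within distance one. The modulus of $Z_n$ has a positive limit, while its argument tends to infinity in vanishing steps. No velocity converges.
\end{remark}

\section{Relationship to Known Models}

\subsection{JLM Model}

Let the agents move in the plane with velocities $(\cos\vartheta_i,\sin\vartheta_i)$. Suppose that the headings $\vartheta_i$, rather than the velocities, are averaged as in Eq.\ (\ref{model}). Assume Eqs.\ (\ref{dom}) and (\ref{self}) with $f$ short-range and $p>2$, bounded initial positions, and $|\vartheta_i(0)|\le\bar\vartheta<\pi/2$.

The new heading $\vartheta_i^+$ satisfies $\int(\vartheta_j-\vartheta_i^+)\,P_i(dj)=0$, where the probability measure $P_i$ consists of $hw_t(i,\cdot)\mu$ and an atom at $i$. By the mean value theorem,
\[
\vartheta_j-\vartheta_i^+=c_{ij}(\sin\vartheta_j-\sin\vartheta_i^+),\qquad 1\le c_{ij}\le1/\cos\bar\vartheta .
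\]
So $\sin\vartheta_i^+$ is an average of the $\sin\vartheta_j$, with rates at most $w_t(i,j)/\cos\bar\vartheta$ and self-weight at least $\delta\cos\bar\vartheta$. Theorem \ref{main} applies to the second coordinate, and every heading converges at the rate in Eq.\ (\ref{rate}). The equal-neighbor rule of \cite{JLM}, with neighbors within a fixed distance, is included for each finite $s$. For that rule the kernel, and hence the constant, depends on $s$.

\subsection{Models with Finite Range Interactions}

The finite range rule considered in \cite{BM} gives each agent its own influence function and divides by the total influence received. Motsch and Tadmor \cite{MT} use this normalization for velocities, whereas the C-S model uses none. Intermediate normalizations appear in \cite{Shv}. Accordingly, let $0\le\psi_t(i,j)\le K$ vanish whenever $\|X_i(t)-X_j(t)\|>R$, and set
\begin{equation}
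w_t(i,j)=\frac{\psi_t(i,j)}{\varrho_i(t)^\theta},\qquad \varrho_i(t)=\int\psi_t(i,j)\,\mu(dj),
\label{norm}
\end{equation}
with $w_t(i,\cdot)=0$ if $\varrho_i(t)=0$. Unequal radii and blind spots are allowed.

\begin{corollary}
Let $0\le\theta<1/2$ and $hK^{1-\theta}\le1-\delta$. Under Eqs.\ (\ref{model}) and (\ref{norm}), with initial data bounded by $M$, every velocity converges. The error at time $t\ge2$ is at most $C(\log t)^{-(1-2\theta)}$, where $C$ does not depend on the population.
\end{corollary}

\begin{IEEEproof}
Take $p=1/\theta$ (with $p=\infty$ if $\theta=0$), $\kappa=(\psi/\varrho_i)^\theta$ and $f=K^{1-\theta}\mathbf 1_{[0,R]}$. Then $w=\kappa\psi^{1-\theta}$, so Eq.\ (\ref{dom}) holds. Also, $h\int w\,d\mu=h\varrho_i^{1-\theta}\le1-\delta$. Apply Theorem \ref{main}.
\end{IEEEproof}

\subsection{The C-S Model}

Let $f(r)=K(\sigma^2+r^2)^{-\alpha/2}$ with $\alpha>1$ and $hf(0)\le1-\delta$. Consider $s$ agents with initial data bounded by $M$ and
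\[
a_{ij}(t)=\frac hs\,\chi_{ij}(t)\,f(\|X_i(t)-X_j(t)\|),\qquad 0\le\chi_{ij}(t)\le1 .
\]
For $\chi\equiv1$, convergence of the velocities is Theorem 4 of \cite{BM}. Theorem \ref{main} with $p=\infty$ gives the error bound $C/\log t$ for every $\chi$, with $C$ independent of $s$. The same bound holds on every sample path of a random $\chi$, whatever its correlations.

The corresponding kinetic equation is
\begin{equation}
\partial_t\mu_t+v\cdot\nabla_x\mu_t+\nabla_v\cdot\Big(\mu_t\int\psi(t,x,v,x',v')(v'-v)\,\mu_t(dx',dv')\Big)=0 .
\label{kin}
\end{equation}
Non-symmetric functions $\psi$ arise, for example, from cones of vision \cite{CCHS}.

\begin{corollary}
Suppose that $0\le\psi\le f(\|x-x'\|)$ with $f$ short-range. Let $\mu_t$ be a solution of Eq.\ (\ref{kin}) obtained by transporting a compactly supported probability measure $\mu_0$ along a measurable family of characteristics, uniformly bounded on bounded time intervals. Then each characteristic has a limiting velocity $V^\infty$, with a uniform error of order at most $1/\log t+F(\sqrt t)$. The law of $(x/t,v)$ under $\mu_t$ converges weakly to the law of $(V^\infty,V^\infty)$ under $\mu_0$.
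\end{corollary}

\begin{IEEEproof}
Apply Corollary \ref{cont} with $p=\infty$ to the population $(\operatorname{supp}\mu_0,\mu_0)$. Uniform convergence of the velocities implies $X_i(t)/t\to V_i^\infty$ uniformly, which gives the last assertion.
\end{IEEEproof}

\section{Concluding Remarks}

For self-confident flocks with bounded initial data and a short-range kernel, an $L^p$ bound on attention guarantees multiple consensus in every population exactly when $p>2$. The proof of Theorem \ref{sharp} shows where the number two comes from. A ring of total mass $m$ with about $n$ members can store, until time $2^n$, a velocity difference of order $(m/n)^{1-1/p}$. Summable masses can make the sum of these differences diverge precisely when $p\le2$.

Our counterexamples use specially scheduled links. They do not decide whether velocities converge in an infinite population under Eq.\ (\ref{norm}) with a fixed radial $\psi$ and $\theta\ge1/2$. This includes the kinetic Motsch-Tadmor model with finite range. Unbounded initial positions, and integrable kernels that no short-range kernel dominates, are also not covered.

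\end{document}
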